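\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the continuum limit of hypergraph $p$-Laplacian equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Shi states that, for $p>d$ and a fixed finite set of labels, the solutions of a hypergraph $p$-Laplacian equation on random points in a $C^1$ domain of $\R^d$ converge uniformly to the solution of a weighted $p$-Laplacian equation with a Neumann boundary condition. We give a short, self-contained proof. The discrete analysis reduces to one consistency inequality and an estimate at the labeled points. Optimal transport, the intermediate nonlocal operator, the piecewise barriers and the global H\"older estimate of the original proof are not needed. We also prove uniqueness for the limit problem, which the original proof uses without proving it.
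\end{abstract}

\section{Introduction}

In semi-supervised learning, a function $f$ is known on a small part $\cO=\{x_i\}_{i=1}^N$ of a point cloud $\Omega_n=\{x_i\}_{i=1}^n\subset\Omega\subset\R^d$ and has to be extended to the other points. This is often done by solving a discrete elliptic equation. With the graph Laplacian \cite{ZGL}, the labels are lost when $N$ is fixed and $n\to\infty$, and $p$-Laplacians with $p>d$ serve as a remedy. Their continuum limits were found by Slep\v{c}ev and Thorpe \cite{ST} for the variational model, and by Calder \cite{Calder} for the game-theoretic model on the torus.

Hypergraph models penalize the oscillation of a function on groups of points rather than on pairs \cite{Hein}. Shi and Burger \cite{SB} derived from such a model an equation in which each unknown value is an average of maxima and minima over nearby hyperedges. Shi \cite[Theorem~5]{Shi} showed that a family of equations of this kind converges to
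\begin{equation}\label{eq:pde}
\begin{cases}
\Delta_p^\rho u:=\dv(\rho^2|\nabla u|^{p-2}\nabla u)=0 & \text{in }\Omega\setminus\cO,\\
u=f & \text{on }\cO,\\
\partial u/\partial\vec n=0 & \text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\rho$ is the density of the data.

Shi's proof, the only one we know, follows the strategy of \cite{Calder}. Consistency is proved for a nonlocal operator, in the interior and at the boundary, and is then carried to the point cloud by optimal transport maps. A global H\"older estimate is obtained from a discrete comparison principle, with a barrier glued together from a power function and a step-function correction. The Arzel\`a--Ascoli theorem gives a limit, and uniqueness for \eqref{eq:pde} identifies it. Related results for Dirichlet problems on point clouds \cite{ABP,HL} also pass through H\"older estimates.

The purpose of this paper is to give a simpler proof. We use half-relaxed limits, as in Barles and Souganidis \cite{BS}, so the discrete solutions need to be controlled only near the labels. There are three ingredients.
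\begin{enumerate}
\item A one-sided consistency inequality (Lemma~\ref{le:cons}), proved directly on the point cloud. It covers interior points, boundary points and the singular test function $|x|^\alpha$ at once.
\item An estimate at the labels (Lemma~\ref{le:label}). The equation itself gives a Harnack inequality between neighboring vertices, and this replaces the construction of a discrete barrier.
\item A comparison principle for \eqref{eq:pde} (Proposition~\ref{pr:comp}).
\end{enumerate}
The first two replace Lemmas~6--12 and Proposition~13 of \cite{Shi}, as well as the discrete comparison principle quoted there. In particular, we do not need $\nabla|x-x_0|^\alpha$ to point outward near $\partial\Omega$, a property that is used in \cite[Lemma~11]{Shi} and can fail in nonconvex domains.

The third ingredient strengthens the uniqueness statement \cite[Theorem~4]{Shi}, whose proof is omitted there. Calder \cite[Remark~5]{Calder} expected uniqueness in $C^1$ domains, but the standard Neumann comparison theorem \cite[Theorem~7.5]{CIL} requires an exterior sphere condition. We know of no reference for the $C^1$ case and prove it in full.

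Several devices are borrowed. The use of Bernstein's inequality and of $|x|^\alpha$ follows \cite{Calder}. Bounding a minimum by the value opposite to a maximum point is taken from \cite{MPR}. The passage from viscosity to weak inequalities by sup-convolution is due to Julin and Juutinen \cite{JJ}, and tilting a penalty by a transversal vector field is familiar from oblique derivative problems \cite{Barles,DI}. The variation in Section~\ref{se:comp} combines the domain variation behind Rellich's identity with a truncation of Lewy--Stampacchia type.

Section~2 states the result, Section~3 treats consistency, and Section~4 proves convergence. Section~5 concludes.

\section{Assumptions and the main result}

Throughout, $p>d\ge2$, and $\Omega\subset\R^d$ is a bounded connected open set with $C^1$ boundary. We fix $\psi\in C^1(\R^d)$ that is positive in $\Omega$, negative outside $\Ob$, and has $\nabla\psi\ne0$ on $\partial\Omega$. The outward normal is then $\vec n=-\nabla\psi/|\nabla\psi|$. Functions in $C^j(\Ob)$ are regarded as restrictions of functions in $C^j(\R^d)$.

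The nonempty set $\cO=\{x_1,\dots,x_N\}\subset\Omega$ and the labels $f:\cO\to\R$ are fixed. The points $x_{N+1},x_{N+2},\dots$ are independent samples from a density $\rho\in C^1(\Ob)$ that is positive on $\Ob$. We call the points of $\Omega_n=\{x_1,\dots,x_n\}$ vertices. For a Borel function $\eta:[0,1]\to[1,2]$, put
\[
\sigma_1=\frac12\int_{B(0,1)}\eta(|z|)z_1^2\,dz,\qquad
\sigma_2=\frac12\int_{B(0,1)}\eta(|z|)\,dz,\qquad
k=\sqrt{\frac{(p-2)\sigma_1}{\sigma_2}}>0.
\]
Let $M^rv(x)$ and $M_rv(x)$ be the maximum and the minimum of $v$ over $\Omega_n\cap\overline B(x,r)$. At the length scale $\eps=\eps_n$, the hypergraph $p$-Laplacian is
\[
L_nv(x)=\frac1{2n\eps^{d+2}}\sum_{j\le n:\,|x_j-x|<\eps}\eta\Big(\frac{|x_j-x|}{\eps}\Big)
\big(M^{k\eps}v(x_j)+M_{k\eps}v(x_j)-2v(x)\big),
\]
and the discrete problem is
\begin{equation}\label{eq:disc}
L_nu_n=0\quad\text{in }\Omega_n\setminus\cO,\qquad u_n=f\quad\text{on }\cO.
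\end{equation}
Note that $L_n(av+c)=aL_nv$ for all $a,c\in\R$. The equation $L_nv(x)=0$ can be written as
\begin{equation}\label{eq:mean}
v(x)=\frac12\sum_{|x_j-x|<\eps}\omega_j(x)\big(M^{k\eps}v(x_j)+M_{k\eps}v(x_j)\big),
\end{equation}
where the weights $\omega_j(x)$ are proportional to $\eta(|x_j-x|/\eps)$ and sum to one. Hence \eqref{eq:disc} has a solution, by Brouwer's theorem in $[\min f,\max f]^{n-N}$. We shall not need its uniqueness.

For $q\neq0$ and a symmetric matrix $X$, let
\[
F(x,q,X)=\tr(A(q)X)+b(x)\cdot q,\qquad A(q)=I+(p-2)\frac{q\otimes q}{|q|^2},\qquad b=\frac{2\nabla\rho}{\rho}.
\]
Then $\Delta_p^\rho\varphi=\rho^2|\nabla\varphi|^{p-2}F(x,\nabla\varphi,D^2\varphi)$, and the notion of solution used in \cite{Shi} takes the following form.

\begin{definition}\label{de:visc}
An upper semicontinuous function $w:\Ob\to\R$ is a \emph{subsolution} if
\[
F(x_0,\nabla\varphi(x_0),D^2\varphi(x_0))\ge0
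\]
whenever $\varphi\in C^2(\Ob)$, $w-\varphi$ has a strict maximum at $x_0\in\Ob\setminus\cO$, $\nabla\varphi(x_0)\ne0$, and either $x_0\in\Omega$ or $\nabla\varphi(x_0)\cdot\vec n(x_0)>0$. A function $w\in C(\Ob)$ is a \emph{viscosity solution} of \eqref{eq:pde} if $w$ and $-w$ are subsolutions and $w=f$ on $\cO$.
\end{definition}

The proofs below apply whether the maximum is understood as local or global.

Since $p>d$, Morrey's embedding $W^{1,p}(\Omega)\subset C(\Ob)$ is compact. By the direct method and strict convexity, the energy
\[
E(\phi)=\frac1p\int_\Omega\rho^2|\nabla\phi|^p\,dx
\]
has a unique minimizer among all $\phi\in W^{1,p}(\Omega)$ with $\phi=f$ on $\cO$, and every minimizing sequence converges to it uniformly. From now on, $u$ denotes this minimizer.

\begin{proposition}\label{pr:comp}
If $w$ is a bounded subsolution and $w\le f$ on $\cO$, then $w\le u$ on $\Ob$.
\end{proposition}

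This is proved in Section~\ref{se:comp}. The main result is the following.

\begin{theorem}\label{th:main}
The function $u$ is the unique viscosity solution of \eqref{eq:pde}. If
\begin{equation}\label{eq:scale}
\eps_n\to0\qquad\text{and}\qquad n\eps_n^{2d}/\ln n\to\infty,
\end{equation}
then, with probability one, every sequence of solutions $u_n$ of \eqref{eq:disc} satisfies
\[
\max_{\Omega_n}|u_n-u|\to0\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains \cite[Theorem~5]{Shi}. The hypothesis there is $\sqrt{\delta_n}\ll\eps_n\ll1$, with $\delta_n=(\ln n/n)^{1/d}$ for $d\ge3$ and $\delta_n=(\ln n)^{3/4}n^{-1/2}$ for $d=2$. This is equivalent to \eqref{eq:scale} for $d\ge3$ and stronger for $d=2$. It is also assumed there that $\rho\in C^2(\Ob)$ and that $\eta$ is Lipschitz and nonincreasing. Since $u$ is uniformly continuous, the extensions $u_n\circ\pi_n$ converge to $u$ uniformly in $\Omega$ for any maps $\pi_n:\Omega\to\Omega_n$ that tend uniformly to the identity.
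\end{remark}

\section{Consistency for the hypergraph $p$-Laplacian operator}

Assume \eqref{eq:scale}. Probability enters only through the next lemma.

\begin{lemma}\label{le:sample}
Let $g$ be a bounded Borel function that vanishes outside $B(0,1)$. Almost surely,
\[
r_n:=\max_{x\in\Ob}\dist(x,\Omega_n)=o(\eps^2)
\]
and, uniformly in $x\in\Omega_n$,
\begin{equation}\label{eq:sample}
\frac1{n\eps^d}\sum_{j=1}^ng\Big(\frac{x_j-x}\eps\Big)=\int_{\{x+\eps z\in\Omega\}}g(z)\rho(x+\eps z)\,dz+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Fix a rational $t>0$. Cover $\Ob$ by $O(\eps^{-2d})=O(n)$ balls of radius $t\eps^2$ centered in $\Ob$. As $\partial\Omega$ is $C^1$, each of them has probability at least $c_t\eps^{2d}$. It therefore contains no vertex with probability at most $\exp(-c_t(n-N)\eps^{2d})$.

Bernstein's inequality says that a sum of independent centered variables, bounded by $H$ and of total variance $V$, exceeds $s$ in modulus with probability at most $2\exp(-s^2/(2V+2Hs/3))$. For $x=x_i$, condition on $x_i$ and apply it to the terms $g((x_j-x_i)/\eps)$ with $j>N$, $j\ne i$, after centering. We have $V\le Cn\eps^d$, so $s=tn\eps^{d+1}$ gives the bound $2\exp(-c_tn\eps^{d+2})$. The at most $N+1$ omitted indices cause an error $O(1/(n\eps^d))=o(\eps)$ in \eqref{eq:sample}.

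Since $d+2\le2d$, both probability bounds remain summable after multiplication by $n$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

Let $\kappa=\min\{k,1/2\}$. We fix a realization for which Lemma~\ref{le:sample} holds for $g=\mathbf 1_{B(0,\kappa)}$ and for the products of $\eta(|z|)\mathbf 1_{B(0,1)}(z)$ with the monomials of degree at most two. The rest of the argument is deterministic.

In the following lemma $n$ may run through a subsequence. The factor $\lambda_n$ will be $1$ for smooth test functions, and the reciprocal of the distance to the singularity for $|x|^\alpha$.

\begin{lemma}\label{le:cons}
Let $\Omega_n\ni\xi_n\to\xi$, $q_n\to q\ne0$, $\lambda_n\ge1$ and $\lambda_n\eps\to0$, and let $X$ be a symmetric matrix. Suppose that $v_n:\Omega_n\to\R$ satisfies
\[
v_n(\xi_n+h)-v_n(\xi_n)\le P_n(h)+o(\lambda_n\eps^2),\qquad P_n(h):=q_n\cdot h+\frac{\lambda_n}2h\cdot Xh,
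\]
uniformly over the vertices $\xi_n+h$ with $|h|\le(k+1)\eps$. If $\xi\in\Omega$, or if $\xi\in\partial\Omega$ and $q\cdot\vec n(\xi)>0$, then
\begin{equation}\label{eq:cons}
L_nv_n(\xi_n)\le\sigma_1\rho(\xi)F(\xi,q,\lambda_nX)+o(\lambda_n).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v_n(\xi_n)=0$. Put $e=q/|q|$, and note that $\nabla P_n=q+o(1)$ on $\overline B(0,(k+1)\eps)$.

Let $y=\xi_n+h$ be a vertex with $|h|<\eps$, and let $h^*$ maximize $P_n(h+\cdot)$ on $\overline B(0,k\eps)$. Then $|h^*|=k\eps$ and $h^*$ has the direction of $\nabla P_n(h+h^*)$, so $h^*=k\eps(e+o(1))$. For large $n$ the segment from $y$ to $y-h^*$ lies in $\Omega$. This is clear if $\xi\in\Omega$, and otherwise $\psi$ increases along the segment. Hence a vertex nearest to $y-(1-\frac{r_n}{k\eps})h^*$ lies in $\overline B(y,k\eps)$ and within $2r_n=o(\eps^2)$ of $y-h^*$. Using this vertex to bound the minimum, we get, uniformly in $y$,
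\[
M^{k\eps}v_n(y)+M_{k\eps}v_n(y)\le P_n(h+h^*)+P_n(h-h^*)+o(\lambda_n\eps^2)=2\eps^2G_n(h/\eps)+o(\lambda_n\eps^2),
\]
where
\[
G_n(z)=\frac{q_n\cdot z}\eps+\frac{\lambda_n}2\big(z\cdot Xz+k^2e\cdot Xe\big).
\]
The polynomial $G_n$ has coefficients $O(1/\eps)$. Summing over $y$ and using \eqref{eq:sample} therefore gives
\[
L_nv_n(\xi_n)\le\int_{B(0,1)\setminus Z_n}\eta(|z|)G_n(z)\big(\rho(\xi_n)+\eps\nabla\rho(\xi)\cdot z\big)\,dz+o(\lambda_n),
\]
with $Z_n=\{z\in B(0,1):\xi_n+\eps z\notin\Omega\}$. Over the whole ball the odd terms cancel, and the integral equals
\[
2\sigma_1\nabla\rho(\xi)\cdot q_n+\lambda_n\rho(\xi_n)\big(\sigma_1\tr X+k^2\sigma_2\,e\cdot Xe\big).
\]
This is the right-hand side of \eqref{eq:cons}, because $k^2\sigma_2=(p-2)\sigma_1$.

It remains to show that the integral over $Z_n$ is nonnegative for large $n$. If $\xi\in\Omega$, then $Z_n$ is eventually empty. Otherwise write $\vec n=\vec n(\xi)$. The integrand multiplied by $\eps$ is $\rho(\xi)\eta(|z|)\,q\cdot z+o(1)$. Expanding $\psi$ at $\xi_n$ shows that
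\[
z\in Z_n\iff z\cdot\vec n\ge t_n+o(1),\qquad t_n=\frac{\psi(\xi_n)}{\eps|\nabla\psi(\xi)|}>0.
\]
Both errors are uniform in $z\in B(0,1)$. It suffices to consider subsequences with $t_n\to t\in[0,\infty]$. If $t\ge1$, then $z=\vec n+o(1)$ on $Z_n$, so the integrand is eventually positive there. If $t<1$, then $\eps$ times the integral tends, by symmetry, to
\[
\rho(\xi)\,(q\cdot\vec n)\int_{B(0,1)\cap\{z\cdot\vec n>t\}}\eta(|z|)\,z\cdot\vec n\,dz>0.\qedhere
\]
\end{proof}

\section{Discrete to continuum convergence}

We first show that the labels survive in the limit. We then prove Proposition~\ref{pr:comp} and deduce Theorem~\ref{th:main}.

\subsection{An estimate at the labeled points}

\begin{lemma}\label{le:label}
Let $u_n$ solve \eqref{eq:disc} and let $0<\alpha<\frac{p-d}{p-1}$. There is a constant $C$ such that, for large $n$,
\[
|u_n(x)-f(x_0)|\le C\big(|x-x_0|^\alpha+\eps^\alpha\big)\qquad\text{for all }x_0\in\cO,\ x\in\Omega_n.
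\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $u_n$ from above, and we may assume $x_0=0$ and $f(0)=0$.

If $u_n$ attains its maximum at an unlabeled vertex $x$, then by \eqref{eq:mean} it does so at all vertices in $B(x,\eps)$. For large $n$ the balls $B(x_j,\eps/2)$ cover the connected set $\Omega$, so the maximum spreads to a label. Thus $u_n\le\max f$.

Choose $R\in(0,1]$ such that $\overline B(0,R)$ lies in $\Omega$, contains no other label, and
\[
\beta:=p-d-(p-1)\alpha-R\|b\|_\infty>0.
\]
Choose $K$ with $KR^\alpha>\max f$. Let $a_n\ge0$ be the maximum of $u_n(x)-K|x|^\alpha$ over $\Omega_n$, attained at $\xi_n$. Then $|\xi_n|<R$, and we have to show that $a_n=O(\eps^\alpha)$.

First, $|\xi_n|=O(\eps)$. Otherwise, along a subsequence, $|\xi_n|/\eps\to\infty$, $\xi_n\to\xi\in\Omega$ and $q_n:=\xi_n/|\xi_n|\to q$. By Taylor's formula for $|x|^\alpha$ at $\xi_n$, Lemma~\ref{le:cons} applies with
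\[
v_n=\frac{u_n}{K\alpha|\xi_n|^{\alpha-1}},\qquad\lambda_n=\frac1{|\xi_n|},\qquad X=I+(\alpha-2)\,q\otimes q.
\]
Since $\tr(A(q)X)=(p-1)\alpha-(p-d)$, it gives $0=L_nv_n(\xi_n)\le-\lambda_n\big(\sigma_1\rho(\xi)\beta+o(1)\big)$, a contradiction.

So $|\xi_n|\le\Lambda\eps$ for a fixed integer $\Lambda\ge1$. The function
\[
w_n=a_n+K\big((\Lambda+k+2)\eps\big)^\alpha-u_n
\]
is nonnegative at the vertices in $B(0,(\Lambda+k+2)\eps)$ and satisfies \eqref{eq:mean} off $\cO$. Let $x\ne0$ and $y$ be vertices in $B(0,(\Lambda+1)\eps)$ with $|x-y|\le\eps/2$. All terms in \eqref{eq:mean} for $w_n(x)$ are nonnegative. The vertices $x_j\in B(y,\kappa\eps)\subset B(x,\eps)$ satisfy $M^{k\eps}w_n(x_j)\ge w_n(y)$, and by \eqref{eq:sample} their total weight is bounded below by a positive constant. This gives the Harnack inequality
\[
w_n(y)\le C_0\,w_n(x),
\]
with $C_0\ge1$ independent of $n$. Divide the segment from $\xi_n$ to $0$ into $4\Lambda$ equal parts and replace each division point by a nearest vertex. Once $r_n\le\eps/8$, the inequality applies along this chain until it first reaches $0$. Hence
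\[
a_n\le w_n(0)\le C_0^{4\Lambda}w_n(\xi_n)\le C_0^{4\Lambda}K\big((\Lambda+k+2)\eps\big)^\alpha.\qedhere
\]
\end{proof}

\subsection{The comparison principle for the continuum equation}\label{se:comp}

This subsection does not involve the point cloud. Let $w$ be as in Proposition~\ref{pr:comp}. For small $\tau>0$ we shall find an almost minimizer of $E$ that lies above $w-\tau$.

Fix $\gamma\in C_c^\infty(\R^d;\R^d)$ that vanishes near $\cO$ and satisfies $\gamma\cdot\nabla\psi\ge0$ everywhere and $\gamma\cdot\nabla\psi\ge1$ near $\partial\Omega$. Such a field is obtained by mollifying a large multiple of $\nabla\psi$ and multiplying by a cutoff supported near $\partial\Omega$. For a small $\ell>0$, define on $\Omega$
\[
S=\{0<\psi<\ell\},\qquad\chi=\min\{1,\psi/\ell\},\qquad m=1+\ell^{-1}\mathbf 1_S,
\]
and extend $\chi$ by zero. Constants $C$ in this subsection depend only on the data, $\psi$, $\gamma$ and $\sup|w|$. Since $|S|\le C\ell$, we have $\int_\Omega m\le C$.

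\begin{lemma}\label{le:reg}
For each small $\tau>0$ there are $\ell\in(0,\tau)$, a compact neighborhood $\cN\subset\Omega$ of $\cO$ on which $\gamma=0$, and a Lipschitz function $v$ with the following properties: $w-\tau\le v\le\sup w$ on $\Ob$, $v\le u$ on $\cN$, and
\begin{equation}\label{eq:weak}
\int_\Omega\chi\rho^2|\nabla v|^{p-2}\nabla v\cdot\nabla\zeta\le C\tau\int_\Omega m\,(1+|\nabla v|)^{p-1}\zeta
\end{equation}
for every nonnegative $\zeta\in W^{1,p}(\Omega)$ that vanishes on $\cN$.
\end{lemma}

\begin{proof}
Let $\tau\|\gamma\|_\infty\le1/2$, let $\delta\in(0,1)$ be small depending on $\tau$ and $w$, and put $\ell=\tau\delta$. For $y\in\R^d$ define the tilted sup-convolution
\[
v(y)=\max_{x\in\Ob}\big\{w(x)-\Psi(x,x-y)\big\}-\tau,\qquad
\Psi(x,z)=\frac{|z|^2-\tau|z|\,z\cdot\gamma(x)}{2\delta}\ge\frac{|z|^2}{4\delta}.
\]
For $y\in\Ob$ we have $w(y)-\tau\le v(y)\le\sup w$, and every maximizer $x$ satisfies $|x-y|\le r:=C\sqrt\delta$. Let $\cN=\{\dist(\cdot,\cO)\le r\}$. For small $\delta$ we have $v\le u$ on $\cN$, because $w$ is upper semicontinuous, $u$ is continuous, and $w\le u$ on $\cO$.

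Since $\nabla_z\Psi$ is $C/\delta$-Lipschitz in $z$, the function $v+C|y|^2/\delta$ is convex. Thus $v$ is Lipschitz on $\Ob$. By Alexandrov's theorem, $v$ has a second order expansion almost everywhere, and the first and second derivatives of its mollifications converge to those of $v$ almost everywhere \cite[Section~6.4]{EG}.

Let $y\in\Omega\setminus\cN$ be a point with such an expansion, with gradient $q\ne0$ and Hessian $X\ge-(C/\delta)I$. Let $x$ be a maximizer and $z=x-y$. Then $x\notin\cO$ and $q=\nabla_z\Psi(x,z)$, so $z\ne0$ and
\begin{equation}\label{eq:q}
\delta q=\Big(1-\frac{\tau\,z\cdot\gamma(x)}{2|z|}\Big)z-\frac\tau2|z|\gamma(x),\qquad\frac{|z|}2\le\delta|q|\le2|z|.
\end{equation}
We claim that
\begin{equation}\label{eq:point}
F(y,q,X)\ge-C\tau|q|,\qquad\text{and}\qquad-q\cdot\nabla\psi(y)\le C\tau(1+|q|)\ \text{ if }y\in S.
\end{equation}
If $y\in S$, then $-\ell\le\psi(x)-\psi(y)\le\nabla\psi(y)\cdot z+\tau|z|$ for small $\delta$. Together with \eqref{eq:q}, this gives the second inequality.

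For the first, note that $w(x+h)\le v(y+h)+\Psi(x+h,z)+\tau$ whenever $x+h\in\Ob$, with equality at $h=0$. The right-hand side has a second order expansion at $h=0$, whose gradient $q'$ and Hessian $X'$ satisfy
\[
|q'-q|+|X'-X|\le C\tau|z||q|.
\]
In particular $q'\ne0$. If $x\in\partial\Omega$, then $\psi(x)<\psi(y)$ gives $\nabla\psi(x)\cdot z\le o(|z|)$, uniformly as $\delta\to0$. By \eqref{eq:q},
\[
\delta q'\cdot\nabla\psi(x)\le-\tfrac\tau2|z|+o(|z|)<0,
\]
that is, $q'\cdot\vec n(x)>0$. So Definition~\ref{de:visc} applies whether or not $x$ is on the boundary. Test with $q'\cdot h+\frac12h\cdot X'h+c|h|^2+c'|h|^4$, where $c>0$ and $c'$ is large, and let $c\to0$. We obtain $F(x,q',X')\ge0$, and hence, by the uniform continuity of $b$,
\[
0\le\tr(A(q')X)+b(y)\cdot q+C\tau|q|.
\]
Let $\theta\le C\tau|z|$ be the operator norm of $A(q')-A(q)$. Since $A(q)\ge I$, the matrix $Q=(1+\theta)A(q)-A(q')$ satisfies $0\le Q\le C\theta I$. Therefore $\tr(QX)\ge-C\theta/\delta\ge-C\tau|q|$. Adding this to the last display gives $0\le(1+\theta)F(y,q,X)+C\tau|q|$, which proves \eqref{eq:point}.

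It follows that $\Delta_p^\rho v\ge-C\tau|\nabla v|^{p-1}$ almost everywhere in $\Omega\setminus\cN$; where $\nabla v=0$, both sides vanish because $p>2$. For the mollifications $v_j$ of $v$, the functions $\Delta_p^\rho v_j$ are bounded below uniformly in $j$ and converge to $\Delta_p^\rho v$ almost everywhere. By Fatou's lemma, the inequality therefore holds in the weak sense in $\Omega\setminus\cN$. Testing it with $\chi\zeta\in W_0^{1,p}(\Omega\setminus\cN)$ bounds the left-hand side of \eqref{eq:weak} by
\[
C\tau\int_\Omega|\nabla v|^{p-1}\zeta-\frac1\ell\int_S\rho^2|\nabla v|^{p-2}(\nabla v\cdot\nabla\psi)\,\zeta.
\]
The second inequality in \eqref{eq:point} now gives \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:comp}]
Take $\ell$, $\cN$ and $v$ from Lemma~\ref{le:reg}. Let $\phi$ minimize
\[
E_\chi(\phi)=\frac1p\int_\Omega\chi\rho^2|\nabla\phi|^p
\]
among all $\phi\in W^{1,p}_{\rm loc}(\Omega)$ with $\phi\ge v$ in $\Omega$ and $\phi=u$ on $\cN$. The function $\max\{u,v\}$ is admissible and $\chi$ is locally bounded below, so a minimizer exists by the direct method. It is continuous in $\Omega$. Put
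\[
J=\frac1{p\ell}\int_S\rho^2|\nabla\phi|^p\in[0,\infty].
\]

Let $T_t$ be the flow of the field $\sqrt\tau\,\gamma$. For $t>0$ it fixes the points of $\cN$, does not decrease $\psi$, and maps $\Ob$ into $\Omega$. So for $0<t<1$ the function
\[
\phi_t=(1-t)\,\phi\circ T_t+tu
\]
belongs to $W^{1,p}(\Omega)$ and equals $u$ on $\cN$. Let $\zeta_t=(v-\phi_t)_+$. Then $\zeta_t=0$ on $\cN$, and $\max\{\phi_t,v\}$ is admissible. Convexity of $|\cdot|^p$ and \eqref{eq:weak} give
\begin{equation}\label{eq:var}
\begin{split}
E_\chi(\phi)\le E_\chi(\max\{\phi_t,v\})
&\le E_\chi(\phi_t)+\int_\Omega\chi\rho^2|\nabla v|^{p-2}\nabla v\cdot\nabla\zeta_t\\
&\le(1-t)E_\chi(\phi\circ T_t)+tE(u)+C\tau\int_\Omega m\,(1+|\nabla v|)^{p-1}\zeta_t.
\end{split}
\end{equation}

We let $t\to0$. By a change of variables,
\[
E_\chi(\phi\circ T_t)\le(1+C\sqrt\tau\,t)E_\chi(\phi)-D_t,\qquad
D_t=\frac1p\int_\Omega(\chi-\chi\circ T_{-t})\rho^2|\nabla\phi|^p.
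\]
The quotient $(\chi-\chi\circ T_{-t})/t$ is nonnegative, and on $S$ it tends to $\sqrt\tau\,\gamma\cdot\nabla\psi/\ell\ge\sqrt\tau/\ell$. Hence $\liminf D_t/t\ge\sqrt\tau J$ by Fatou's lemma.

Next, $\phi\ge v$ implies $\zeta_t\le|v-v\circ T_t|+t|v-u|$. So $\zeta_t/t$ is bounded uniformly in $t$, and $\limsup\zeta_t/t\le C(1+|\nabla v|)$ almost everywhere. At a point where $\phi>v$, we have $\zeta_t=0$ for small $t$. Subtracting $E_\chi(\phi)$ in \eqref{eq:var}, dividing by $t$ and using Fatou's lemma again, we obtain
\[
(1-C\sqrt\tau)E_\chi(\phi)+\sqrt\tau J\le E(u)+C\tau\int_{\{\phi=v\}}m\,(1+|\nabla v|)^p.
\]
The right-hand side is finite, so $J<\infty$. Since $\nabla v=\nabla\phi$ almost everywhere on $\{\phi=v\}$, the last integral is at most $C(1+E_\chi(\phi)+J)$. Also $E(\phi)\le E_\chi(\phi)+\ell J$, and $\ell\le\sqrt\tau-C\tau$ for small $\tau$. Consequently
\[
(1-C\sqrt\tau)E(\phi)\le E(u)+C\tau.
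\]
In particular $\nabla\phi\in L^p(\Omega)$, so $\phi\in W^{1,p}(\Omega)$. As $\tau\to0$, the functions $\phi$ form a minimizing family for $E$ with $\phi=f$ on $\cO$, and thus converge uniformly to $u$. Since $w-\tau\le v\le\phi$ on $\Ob$, we conclude that $w\le u$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For $x\in\Ob$, define the upper half-relaxed limit
\[
\overline u(x)=\lim_{r\to0}\,\limsup_{n\to\infty}\,\max_{\Omega_n\cap B(x,r)}u_n,
\]
and define $\underline u$ in the same way with $\liminf$ and $\min$. The function $\overline u$ is upper semicontinuous. By Lemma~\ref{le:label}, it is bounded and equals $f$ on $\cO$.

We check that $\overline u$ is a subsolution. Let $\varphi$ and $x_0$ be as in Definition~\ref{de:visc}, and choose a closed ball around $x_0$ that misses $\cO$ and on which the maximum is strict. Pass to a subsequence along which $u_n(\xi_n')\to\overline u(x_0)$ for some vertices $\xi_n'\to x_0$. Let $\xi_n$ maximize $u_n-\varphi$ over the vertices in the ball. Every cluster point $\xi$ of $(\xi_n)$ satisfies $(\overline u-\varphi)(\xi)\ge(\overline u-\varphi)(x_0)$, so $\xi_n\to x_0$. Lemma~\ref{le:cons}, with $\lambda_n=1$, $q_n=\nabla\varphi(\xi_n)$ and $X=D^2\varphi(x_0)$, gives
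\[
0=L_nu_n(\xi_n)\le\sigma_1\rho(x_0)F(x_0,\nabla\varphi(x_0),D^2\varphi(x_0))+o(1),
\]
as required.

Proposition~\ref{pr:comp} now yields $\overline u\le u$. The same argument for $-u_n$ and $-f$ shows that $-\underline u$ is a subsolution and that $\underline u\ge u$. Since $\underline u\le\overline u$, both limits equal $u$. As $\Ob$ is compact and $u$ is continuous, this means that $\max_{\Omega_n}|u_n-u|\to0$.

It also shows that $u$ is a viscosity solution of \eqref{eq:pde}. If $w$ is any viscosity solution, Proposition~\ref{pr:comp}, applied to $(w,f)$ and to $(-w,-f)$, gives $w=u$. \qed

\section{Conclusion}

The continuum limit of the hypergraph $p$-Laplacian equation rests on two discrete facts: a one-sided consistency inequality, and a Harnack inequality applied a bounded number of times near each label. No regularity estimate for the discrete solutions is needed elsewhere. Comparison with the minimizer of the weighted $p$-Dirichlet energy then gives uniform convergence, together with existence and uniqueness for the limit problem, in every bounded $C^1$ domain. Like the original proof, the argument gives no rate of convergence.

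\begin{thebibliography}{99}

\bibitem{ZGL} X.~Zhu, Z.~Ghahramani and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{Proc. 20th International Conference on Machine Learning}, 912--919, 2003.

\bibitem{ST} D.~Slep\v{c}ev and M.~Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.}, 51:2085--2120, 2019.

\bibitem{Calder} J.~Calder. The game theoretic $p$-Laplacian and semi-supervised learning with few labels. \emph{Nonlinearity}, 32:301--330, 2019. arXiv:1711.10144.

\bibitem{Hein} M.~Hein, S.~Setzer, L.~Jost and S.~S.~Rangapuram. The total variation on hypergraphs -- learning on hypergraphs revisited. In \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{SB} K.~Shi and M.~Burger. Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning. arXiv preprint, 2024.

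\bibitem{Shi} K.~Shi. Continuum limit of hypergraph $p$-Laplacian equations on point clouds. arXiv:2601.16063, 2026.

\bibitem{ABP} \'A.~Arroyo, P.~Blanc and M.~Parviainen. Krylov--Safonov theory for Pucci-type extremal inequalities on random data clouds. arXiv:2410.01642, 2024.

\bibitem{HL} J.~Han and H.~Liu. Consistency of tug-of-war type operators on random data clouds. arXiv:2507.18383, 2025.

\bibitem{BS} G.~Barles and P.~E.~Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{MPR} J.~J.~Manfredi, M.~Parviainen and J.~D.~Rossi. An asymptotic mean value characterization for $p$-harmonic functions. \emph{Proc. Amer. Math. Soc.}, 138:881--889, 2010.

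\bibitem{JJ} V.~Julin and P.~Juutinen. A new proof for the equivalence of weak and viscosity solutions for the $p$-Laplace equation. \emph{Comm. Partial Differential Equations}, 37:934--946, 2012.

\bibitem{Barles} G.~Barles. Fully nonlinear Neumann type boundary conditions for second-order elliptic and parabolic equations. \emph{J. Differential Equations}, 106:90--106, 1993.

\bibitem{DI} P.~Dupuis and H.~Ishii. On oblique derivative problems for fully nonlinear second-order elliptic partial differential equations on nonsmooth domains. \emph{Nonlinear Anal.}, 15:1123--1138, 1990.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\end{thebibliography}
\end{document}
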